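\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\Xc}{\mathcal{X}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Exact Residual-Level Break-Even Laws for Relative-Velocity
Compensation of AUVs with Quadratic Damping under Ocean Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

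\begin{abstract}
An ocean-current estimate whose RMS error is at most $\alpha<1$ times
the RMS current is better than no estimate. This paper determines when
it can be turned into a hydrodynamic feedforward that is guaranteed to
reduce the RMS force residual. The force model is known, the velocities
lie in a compact convex envelope, and the signals are otherwise
arbitrary. Evaluating the model at the estimated relative velocity has
worst-case residual ratio exactly $K\alpha$, where the condition number
$K$ of the force map grows without bound with the envelope. This rule is
not optimal. For diagonal linear-plus-quadratic damping on a box, without
Coriolis terms, and for $\alpha^2\le3/11$, the best ratio over all
compensators, causal or not, is exactly
$K\alpha/\sqrt{1+(K^2-1)\alpha^2}$. A memoryless clipped feedforward
attains it. Break-even is possible on every box if and only if
$\alpha\le1/\sqrt3$. With Coriolis coupling and diagonal inertia, it is
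possible on every envelope if and only if
$\alpha^{-2}\ge3+\frac83\sinh^2(\frac13\arsinh\Lambda)$, where $\Lambda$
depends only on the inertias and the quadratic damping coefficients. For
odd damping that grows faster than quadratically, no envelope-independent
threshold exists.
\end{abstract}

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================

\subsection{Motivation}

The hydrodynamic force on an autonomous underwater vehicle (AUV) is a
nonlinear function of its velocity through the water
\citep{fossen,prestero}. A controller that knows only the ground velocity
therefore cancels the wrong force. The usual remedy is to estimate the
current, subtract the estimate from the ground velocity, and insert the
result into the force model. We call this the \emph{plug-in} rule.

A smaller velocity error need not give a smaller force error. Quadratic
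damping is steep at high speed and nearly flat near zero. A small
estimation error in a steep region can thus cost more than is gained by
removing a large current in a flat one. This raises a question that is
independent of the observer design: \emph{how accurate must a current
estimate be before some use of it is guaranteed to help, and what is the
best use?}

\subsection{Present study}

Model-based current observers are well established; see, for example,
\citep{kim}. The starting point here is the architecture of
Sabouri~\citep{sabouri}, whose ablations attribute most of the tracking
improvement to plug-in feedforward. That paper measures the observer by
the current-estimation reduction (CER) and the feedforward by the
hydrodynamic residual reduction (HRR), both in the RMS sense. Its Lemma~4
proves that the plug-in rule breaks even in surge when the relative
estimation error is below the ratio of the smallest to the largest
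damping slope. This ratio is $0.0237$ for the REMUS data used there, and
it tends to zero as the speed range grows. For the vector residual, which
includes Coriolis forces, the comparison in its Corollary~1 is presented
as a heuristic, and HRR is reported as an empirical quantity.

In linear control, Devasia~\citep{devasia} showed that inverse
feedforward helps when the relative plant uncertainty is below the
reciprocal of a condition number. Related conditions are given in
\citep{faanes}. The search for the best use of inaccurate data belongs to
optimal recovery, where linear problems in Hilbert space are classical
\citep{melkman} and certain nonlinear functionals have been treated
recently \citep{foucart}. For a linear force map, the formula in the
abstract is the extremal angle distortion in Wielandt's inequality
\citep{bauer}. For a nonlinear map the difficulty is that the mean force
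differs from the force at the mean velocity. Variance bounds for such
Jensen gaps appear in \citep{liao,pinelis}.

These results leave two points open. \emph{First}, the known break-even
condition concerns one rule, so it does not show whether the loss of the
guarantee on large envelopes is due to that rule or to the problem.
\emph{Second}, we know of no earlier determination of the best HRR that a
given CER can guarantee under nonlinear damping, even in one channel.

\subsection{Objectives and contributions}

Let $\alpha=1-\mathrm{CER}$, and let $K$ be the ratio of the largest to
the smallest secant slope of the force map on a compact convex envelope.
All results concern the force residual for a known model, with no
information on the current beyond the envelope and the accuracy $\alpha$.

First, for any bi-Lipschitz force map, the best guaranteed residual ratio
is characterised by one variance inequality and is attained by a
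continuous memoryless compensator (Theorem~\ref{thm:dual}).

Second, for diagonal linear-plus-quadratic damping on a box, this ratio
is computed exactly for $\alpha^2\le3/11$, and the constant $3/11$ is best
possible. The envelope-independent break-even threshold is $1/\sqrt3$, or
$1/\sqrt2$ if no velocity component changes sign
(Theorem~\ref{thm:diag}). For the plug-in rule it is zero.

Third, the envelope-independent threshold is found in closed form for the
three-dimensional residual with Coriolis coupling, diagonal inertia and
diagonal damping (Theorem~\ref{thm:cor}). It is positive for every such
vehicle and does not depend on speeds, turn rates or linear damping.

Finally, quadratic growth is shown to be critical: for odd
superquadratic damping the threshold is zero for all compensators
(Corollary~\ref{cor:super}). Table~\ref{tab:novelty} records which
ingredients are borrowed.

\begin{table}[htbp]\centering\small
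\caption{Borrowed ingredients and new results.}\label{tab:novelty}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Borrowed} & \textbf{Proved here}\\
\midrule
CER, HRR, plug-in bound $K\alpha$ \citep{sabouri} & Optimum over all compensators\\
S-procedure by time sharing \citep{megretski} & Variance test and memoryless optimality\\
Intersecting-balls argument \citep{kirszbraun} & Sharp signed-square inequality \eqref{eq:core}\\
Linear angle distortion \citep{bauer} & Exact CER--HRR law for quadratic damping\\
Taylor bound on the Jensen gap \citep{liao} & Exact thresholds, with and without turning\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper organisation}

The model and the minimax problem are set up in Section~\ref{sec:problem}
and the results are stated in Section~\ref{sec:main}.
Section~\ref{sec:impl} writes the compensator explicitly,
Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl}
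lists what remains open. Longer proofs are in Appendix~\ref{app}.

%==============================================================
\section{System Description and Problem Formulation}\label{sec:problem}
%==============================================================

\subsection{Translational hydrodynamic model}

Let $\bm\nu$ be the translational ground velocity, $\bm\nu_c$ the current
and $\hat{\bm\nu}_c$ its estimate, all in the body frame. The true and
estimated relative velocities are
\[
\bm x=\bm\nu-\bm\nu_c,\qquad \hat{\bm x}=\bm\nu-\hat{\bm\nu}_c .
\]
With $\phi(s)=s|s|$, the damping force $\bm d(\bm x)$ has components
\begin{equation}\label{eq:damp}
d_i(x_i)=a_ix_i+b_i\phi(x_i),\qquad a_i,b_i>0 .
\end{equation}
Let $M=\diag(M_1,M_2,M_3)\succ0$ be the translational inertia, including
added mass, and let $\bm\omega=[0,q,r]^\top$ be the measured angular
velocity of a 5-DOF vehicle. The force to be compensated is
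\begin{equation}\label{eq:full}
\bm h_{\bm\omega}(\bm x)=\bm\omega\times M\bm x+\bm d(\bm x).
\end{equation}
For diagonal inertia and damping this is the map $h_{\rm tr}$ of
\citep{sabouri}, up to terms in $\bm\omega$ alone, which cancel in every
residual. The general results need only the following assumption, in
which $|\cdot|$ is the Euclidean norm.

\begin{assumption}[Envelope and force map]\label{ass}
The envelope $\Omega\times\Xc$ is compact and convex, and
$\Xc\subset\R^n$ has non-empty interior. The map
$(\bm\omega,\bm x)\mapsto\bm h_{\bm\omega}(\bm x)\in\R^n$ is continuous
on it. The infimum $m$ and supremum $L$ of the secant slopes
\[
\frac{|\bm h_{\bm\omega}(\bm x)-\bm h_{\bm\omega}(\bm x')|}{|\bm x-\bm x'|},
\qquad \bm\omega\in\Omega,\quad \bm x\ne\bm x'\in\Xc,
\]
satisfy $0<m\le L<\infty$. We write $K=L/m$.
\end{assumption}

Both $\bm h=\bm d$ and \eqref{eq:full} satisfy this on every envelope; for
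\eqref{eq:full} see \eqref{eq:mono} below. The subscript $\bm\omega$ is
omitted when it is clear.

\subsection{Missions and compensators}

Time is scaled to $[0,1]$, and $\|\cdot\|$ is the RMS norm on this
interval.

\begin{definition}[Mission and compensator]
A \emph{mission} is a measurable map
$(\bm\omega,\bm\nu,\hat{\bm x},\bm x):[0,1]\to\Omega\times\Xc^3$ with
$\|\bm\nu-\bm x\|>0$. It is \emph{$\alpha$-accurate} if
\begin{equation}\label{eq:acc}
\|\hat{\bm x}-\bm x\|\le\alpha\|\bm\nu-\bm x\|,
\quad\text{that is,}\quad
\|\bm\nu_c-\hat{\bm\nu}_c\|\le\alpha\|\bm\nu_c\|.
\end{equation}
A \emph{compensator} is any map from the record
$(\bm\omega,\bm\nu,\hat{\bm x})(\cdot)$ to a square-integrable force
$\bm f(\cdot)$. It is \emph{memoryless} if
$\bm f(t)=\bm F(\bm\omega(t),\bm\nu(t),\hat{\bm x}(t))$. Its
\emph{residual ratio} on a mission is
\begin{equation}\label{eq:ratio}
\frac{\|\bm f-\bm h(\bm x)\|}{\|\bm h(\bm\nu)-\bm h(\bm x)\|}
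=1-\mathrm{HRR}.
\end{equation}
\end{definition}

Requiring $\hat{\bm x}\in\Xc$ costs nothing, since projection onto $\Xc$
does not increase the estimation error. The plug-in rule is
$\bm f=\bm h(\hat{\bm x})$. Ignoring the current means
$\bm f=\bm h(\bm\nu)$ and gives ratio one.

\subsection{Compensation problem}

\begin{problem}\label{prob}
For $\alpha\in(0,1)$, find $R_*(\alpha)$, the infimum over compensators of
the supremum of \eqref{eq:ratio} over $\alpha$-accurate missions. In
particular, decide when \emph{break-even is possible}, meaning
$R_*(\alpha)<1$.
\end{problem}

The answers are simplest in the variables
\begin{equation}\label{eq:AS}
A=\frac{\alpha^2}{1-\alpha^2},\qquad S=\frac{R^2}{1-R^2},\qquad
S_*=\frac{R_*^2}{1-R_*^2},
\end{equation}
where $R\in(0,1)$ is a candidate ratio and $S_*=\infty$ if $R_*=1$.

%==============================================================
\section{Main Results}\label{sec:main}
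%==============================================================

We first evaluate the plug-in rule, then reduce Problem~\ref{prob} to a
variance inequality, and then apply that inequality to \eqref{eq:damp}
and \eqref{eq:full}.

\subsection{The plug-in rule}

\begin{lemma}[Sharp plug-in laws]\label{lem:plug}
\leavevmode
\begin{enumerate}
\item[\textnormal{(a)}] For one channel $d$ of \eqref{eq:damp} and real
$x,\hat x,\nu$, the condition $|\hat x-x|<\frac13|\nu-x|$ implies
$|d(\hat x)-d(x)|<|d(\nu)-d(x)|$. No larger constant works on all of
$\R$.
\item[\textnormal{(b)}] Under Assumption~\ref{ass}, the supremum of the
plug-in residual ratio over $\alpha$-accurate missions equals $K\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

At a single instant, the surge constant $1/K$ of \citep{sabouri} can thus
be replaced by $1/3$, whatever the speed range. For RMS quantities the
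constant $1/K$ is exact. A better RMS guarantee requires a different
rule.

\subsection{Reduction to a variance inequality}

\begin{definition}[Leg]
A \emph{leg} is a triple $(\bm\omega,\bm\nu,X)$, where
$\bm\omega\in\Omega$, $\bm\nu\in\Xc$, and $X$ is a random vector taking
finitely many values in $\Xc$. With $\Var Y=\E|Y-\E Y|^2$, put
\begin{gather*}
\bm\mu=\E X,\qquad \bm e=\bm\mu-\bm\nu,\qquad \sigma^2=\Var X,\\
\bm g=\E\bm h_{\bm\omega}(X)-\bm h_{\bm\omega}(\bm\nu),\qquad
V=\Var\bm h_{\bm\omega}(X).
\end{gather*}
\end{definition}

A leg describes a stretch of time on which the measured velocities are
constant and the current fluctuates. Probabilities stand for fractions of
time, and $-\bm e$ is the mean current.

\begin{theorem}[Variance test and memoryless optimality]\label{thm:dual}
Let Assumption~\ref{ass} hold and let $\alpha,R\in(0,1)$. The following
are equivalent.
\begin{enumerate}
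\item[\textnormal{(a)}] $R_*(\alpha)\le R$.
\item[\textnormal{(b)}] There is $\lambda\ge0$ such that every leg
satisfies
\begin{equation}\label{eq:test}
V-S|\bm g|^2\le\lambda\bigl(\sigma^2-A|\bm e|^2\bigr).
\end{equation}
\item[\textnormal{(c)}] There are $\eta\ge0$ and a continuous map
$\bm F=\bm F(\bm\omega,\bm\nu,\hat{\bm x})$ such that, on
$\Omega\times\Xc^3$,
\begin{equation}\label{eq:point}
|\bm F-\bm h(\bm x)|^2\le R^2|\bm h(\bm\nu)-\bm h(\bm x)|^2
+\eta\bigl(|\hat{\bm x}-\bm x|^2-\alpha^2|\bm\nu-\bm x|^2\bigr).
\end{equation}
\end{enumerate}
Given \textnormal{(b)}, one may take $\eta=\lambda(1-R^2)/(1-\alpha^2)$.
The memoryless compensator $\bm F$ has ratio at most $R$ on every
$\alpha$-accurate mission.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{lemma}[Consequences of the test]\label{lem:cons}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[\textnormal{(a)}] If \eqref{eq:test} holds for all legs, then
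$\lambda\ge L^2$ and $S\ge\lambda A/m^2$. Hence $S_*\ge K^2A$.
\item[\textnormal{(b)}] Suppose that $m_0,\kappa>0$, that $\kappa A<1$,
and that $|\bm e|^2-|\bm g|^2/m_0^2\le\kappa\sigma^2$ for every leg. Then
\eqref{eq:test} holds with $\lambda=L^2/(1-\kappa A)$ and
$S=\lambda A/m_0^2$.
\item[\textnormal{(c)}] If some leg has $\bm g=\bm0$ and
$0<\sigma^2<A|\bm e|^2$, then $R_*(\alpha)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X=\bm x'$ with probability $\epsilon$ and $X=\bm\nu$ otherwise.
Dividing \eqref{eq:test} by $\epsilon$ and letting $\epsilon\to0$ gives
$|\bm h(\bm x')-\bm h(\bm\nu)|^2\le\lambda|\bm x'-\bm\nu|^2$, so
$\lambda\ge L^2$. For constant $X$, \eqref{eq:test} reads
$S|\bm g|^2\ge\lambda A|\bm e|^2$, so $Sm^2\ge\lambda A$.

(b) We have
\begin{equation}\label{eq:VL}
V\le\E|\bm h(X)-\bm h(\bm\mu)|^2\le L^2\sigma^2 ,
\end{equation}
and
$L^2\sigma^2=\lambda(1-\kappa A)\sigma^2
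\le\lambda(\sigma^2-A|\bm e|^2)+S|\bm g|^2$.

(c) Since $\bm h_{\bm\omega}$ is injective, $V>0$. Thus \eqref{eq:test}
fails for every $S$ and every $\lambda\ge0$.
\end{proof}

Part (c) identifies the obstruction to break-even. A fluctuating current
can have a non-zero mean and yet leave the mean force unchanged. An
estimate of that mean improves the CER but is useless for compensation.

\subsection{Exact break-even law for diagonal damping}

The next lemma bounds the distance between the mean velocity and the
steady velocity that produces the same mean quadratic drag. Its second
inequality is what makes an exact answer possible.

\begin{lemma}[Signed-square inequality]\label{lem:core}
Let $X$ take finitely many values in $[-1,1]$, and let
$\delta=|\phi^{-1}(\E\phi(X))-\E X|$. Then
\begin{equation}\label{eq:core}
\delta^2\le\kappa\Var X,\qquad
\Var X-\tfrac14\Var\phi(X)\ge\frac{3}{4\kappa}\,\delta^2
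\end{equation}
hold with $\kappa=2$. If $X\ge0$, they hold with $\kappa=1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Call a box $\Xc=I_1\times\dots\times I_n$ \emph{one-signed} if no $I_i$
has zero in its interior. For $\bm h=\bm d$ on any box,
\[
m=\min_i\,\min_{s\in I_i}(a_i+2b_i|s|),\qquad
L=\max_i\,\max_{s\in I_i}(a_i+2b_i|s|).
\]

\begin{theorem}[Exact CER--HRR law]\label{thm:diag}
Let $\bm h=\bm d$ be given by \eqref{eq:damp} on a box. Put $\kappa=1$ if
the box is one-signed and $\kappa=2$ otherwise.
\begin{enumerate}
\item[\textnormal{(a)}] If $\alpha^2\le3/(3+4\kappa)$, then
\begin{equation}\label{eq:law}
R_*(\alpha)=\frac{K\alpha}{\sqrt{1+(K^2-1)\alpha^2}} .
\end{equation}
\item[\textnormal{(b)}] If $\alpha^2<1/(1+\kappa)$, then
\begin{equation}\label{eq:C}
K^2A\le S_*\le C\,K^2A,\qquad
C=\max\Bigl\{1,\frac1{4(1-\kappa A)}\Bigr\}.
\end{equation}
For one channel on $[0,U]$ $(\kappa=1)$ or on $[-U,U]$ $(\kappa=2)$, one
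has $S_*/(K^2A)\to C$ as $bU/a\to\infty$. Thus neither the factor $C$ nor
the range in \textnormal{(a)} can be improved uniformly in the box.
\item[\textnormal{(c)}] For fixed coefficients, break-even is possible on
every box if and only if $\alpha\le1/\sqrt3$. It is possible on every
one-signed box if and only if $\alpha\le1/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The right-hand side of \eqref{eq:law} is strictly below both $1$ and
$K\alpha$. It equals the lower bound that Lemma~\ref{lem:cons}(a) imposes
on every force map with condition number $K$, including linear ones. In
the range of part (a), quadratic damping therefore costs nothing beyond
its condition number. Faster growth behaves differently.

\begin{corollary}[Quadratic growth is critical]\label{cor:super}
Let $h:\R\to\R$ be odd and $C^1$, with $h'>0$ and $h(s)/s^2\to\infty$ as
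$s\to\infty$. For every $\alpha\in(0,1)$, one has $R_*(\alpha)=1$ on
$[-U,U]$ for all large $U$.
\end{corollary}

\begin{proof}
Take $\nu=0$. Let $X=U$ with probability $\epsilon=h(1)/(h(1)+h(U))$ and
$X=-1$ otherwise. Then $g=0$. As $U\to\infty$, we have
$0<\sigma^2\le\epsilon(U+1)^2\to0$ and $e\to-1$. Apply
Lemma~\ref{lem:cons}(c).
\end{proof}

\subsection{Vector break-even law with Coriolis coupling}

In a turn, a mean force error in one channel can be balanced by the
Coriolis force of a mean current in another. This lowers the threshold.
The loss is governed by the products $\gamma_i=M_ib_i$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_i\,\gamma_i\Bigl(\sum_{j\ne i}\gamma_j^{-2}\Bigr)^{1/2},
\qquad
\kappa_c=2+\tfrac83\sinh^2\bigl(\tfrac13\arsinh\Lambda\bigr),
\end{equation}
and
\begin{equation}\label{eq:m0}
m_0=\min_{\bm e\ne\bm0}\frac{\sum_iM_ia_ie_i^2}{|M\bm e|\,|\bm e|}>0 .
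\end{equation}

\begin{theorem}[Exact vector threshold]\label{thm:cor}
For the force map \eqref{eq:full}, break-even is possible on every
envelope if and only if
\begin{equation}\label{eq:alphac}
\alpha\le\alpha_c:=
\Bigl[3+\tfrac83\sinh^2\bigl(\tfrac13\arsinh\Lambda\bigr)\Bigr]^{-1/2}.
\end{equation}
For $\alpha<\alpha_c$, every envelope satisfies
\begin{equation}\label{eq:corbound}
\frac{L^2}{m^2}\,A\le S_*\le\frac{L^2}{m_0^2}\,\frac{A}{1-\kappa_cA}.
\end{equation}
The constant $m_0$ is the infimum of $m$ over all envelopes.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The plug-in threshold $1/K$ tends to zero as the envelope grows, whereas
$\alpha_c$ is a constant of the vehicle. It decays only like
$\Lambda^{-1/3}$ as the hull becomes more anisotropic.

%==============================================================
\section{Implementation Form}\label{sec:impl}
%==============================================================

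In the setting of Theorem~\ref{thm:diag}(a) or (b), fix $R$ by
$S=CK^2A$. At each control cycle, and separately in each channel:
\begin{enumerate}
\item[(i)] form, for $s\in I_i$,
\[
\varrho_i(s)=|d_i(\nu_i)-d_i(s)|^2-m^2|\nu_i-s|^2
+\frac{m^2}{\alpha^2}|\hat x_i-s|^2\ \ge0;
\]
\item[(ii)] compute
\[
\underline f_i=\max_{s\in I_i}\bigl[d_i(s)-R\sqrt{\varrho_i(s)}\bigr],
\qquad
\overline f_i=\min_{s\in I_i}\bigl[d_i(s)+R\sqrt{\varrho_i(s)}\bigr];
\]
\item[(iii)] apply the clipped plug-in force
\begin{equation}\label{eq:clip}
f_i=\sat_{[\underline f_i,\overline f_i]}\bigl(d_i(\hat x_i)\bigr).
\end{equation}
\end{enumerate}

The proof of Theorem~\ref{thm:diag} verifies \eqref{eq:test} in each
channel with $\lambda=CL^2=Sm^2/A$, for which $\eta=m^2R^2/\alpha^2$. The
scalar inequality \eqref{eq:point} then reads
$|f_i-d_i(s)|^2\le R^2\varrho_i(s)$ for all $s\in I_i$, which means
$f_i\in[\underline f_i,\overline f_i]$. By Theorem~\ref{thm:dual} this
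interval is non-empty. Summing over channels shows that \eqref{eq:clip}
satisfies \eqref{eq:point}. It has ratio at most $R$, and it is minimax
optimal in the range of \eqref{eq:law}.

For \eqref{eq:full} with $\alpha<\alpha_c$, take $\lambda$ and $S$ from
Lemma~\ref{lem:cons}(b) with $\kappa=\kappa_c$. The force is the solution
of the strongly convex problem \eqref{eq:minmax} in three variables.

Inequality \eqref{eq:point} holds at each instant. The guarantee
therefore applies along any closed-loop trajectory that stays in the
envelope, on every time window on which \eqref{eq:acc} holds.

%==============================================================
\section{Numerical Results and Discussion}\label{sec:num}
%==============================================================

All numbers below are evaluations of the formulas above. No simulation is
involved.

\subsection{REMUS surge channel}

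The slopes $m=13.7$ and $L=577.7$ on $[-2,2]$~m/s reported in
\citep{sabouri} correspond to $a=13.7$ and $b=141$. Table~\ref{tab:surge}
covers that interval and the forward scheduling range $[0.8,1.8]$~m/s of
the same paper. On $[-2,2]$ the plug-in rule loses its guarantee at
$\alpha=0.0237$, while break-even remains possible at least up to
$\alpha=0.577$.

\begin{table}[htbp]\centering\small
\caption{Exact worst-case residual ratios in surge. A value above one
means that compensation can be worse than ignoring the current.}
\label{tab:surge}
\begin{tabular}{@{}ccccc@{}}
\toprule
&\multicolumn{2}{c}{$[-2,2]$, $K=42.17$}
&\multicolumn{2}{c}{$[0.8,1.8]$, $K=2.178$}\\
$\alpha$ & plug-in & optimal & plug-in & optimal\\
\midrule
0.02 & 0.843 & 0.645 & 0.044 & 0.044\\
0.05 & 2.108 & 0.904 & 0.109 & 0.108\\
0.10 & 4.217 & 0.973 & 0.218 & 0.214\\
0.25 & 10.54 & 0.996 & 0.545 & 0.490\\
0.50 & 21.08 & 0.999 & 1.089 & 0.783\\
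\bottomrule
\end{tabular}
\end{table}

\subsection{Envelope-independent thresholds}

For an axisymmetric hull with $\gamma_2=\gamma_3=\beta\gamma_1$ and
$\beta\ge1$, one has $\Lambda=\sqrt{1+\beta^2}$. Table~\ref{tab:thr} lists
the resulting thresholds. A CER of $89\%$, the low end of the range
reported in \citep{sabouri}, satisfies \eqref{eq:alphac} whenever
$\Lambda\le660$.

\begin{table}[htbp]\centering\small
\caption{Accuracy that is necessary and sufficient for break-even on all
envelopes of the stated type.}\label{tab:thr}
\begin{tabular}{@{}lcc@{}}
\toprule
Model & largest $\alpha$ & smallest CER [\%]\\
\midrule
Damping only, one-signed boxes & 0.707 & 29.3\\
Damping only, all boxes & 0.577 & 42.3\\
With Coriolis force, $\beta=1$ & 0.542 & 45.8\\
With Coriolis force, $\beta=10$ & 0.387 & 61.3\\
With Coriolis force, $\beta=100$ & 0.202 & 79.8\\
\bottomrule
\end{tabular}
\end{table}

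\subsection{Synthesis of findings and scope}

\emph{(i) Breaking even is much easier than gaining a lot.} Any envelope
that contains $\bm\omega=\bm0$ and the surge segment $[-2,2]$ has $K>42.1$
for these data. By Lemma~\ref{lem:cons}(a), a CER of $93.5\%$ alone then
certifies an HRR of at most $6.1\%$, whatever the compensator. The HRR of
$99.5\%$ observed at that CER in \citep{sabouri} depends on further
properties of the simulated signals.

\emph{(ii) Optimality is in the worst case.} On a favourable mission the
clipped rule can do worse than the plug-in rule. It also requires a valid
bound $\alpha$.

\emph{(iii) The lower bounds use time-varying currents.} Missions are not
required to obey the vehicle dynamics or to come from a particular
observer. Additional knowledge, such as a constant current, may allow
better guarantees. The necessity of the thresholds is proved on
sufficiently large envelopes, and a given small envelope may tolerate a
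larger $\alpha$.

\emph{(iv) The results concern the force residual.} As in the definition
of HRR, both residuals are evaluated along the same trajectory. No claim
is made about tracking error. Lift and other off-diagonal damping terms
are covered by Theorem~\ref{thm:dual} when Assumption~\ref{ass} holds,
but not by Theorems~\ref{thm:diag} and~\ref{thm:cor}.

%==============================================================
\section{Conclusion}\label{sec:concl}
%==============================================================

For a known model with diagonal inertia and diagonal
linear-plus-quadratic damping, the loss of the RMS break-even guarantee
on large envelopes is caused by the plug-in rule. A memoryless
compensator restores a positive threshold, equal to $1/\sqrt3$ for
damping alone on boxes and to \eqref{eq:alphac} with Coriolis coupling.
For damping alone and $\alpha^2\le3/11$, the best guaranteed residual
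ratio is \eqref{eq:law}. Closed forms for $R_*$ on a fixed envelope
remain open outside the range of Theorem~\ref{thm:diag}(a) and in the
presence of Coriolis or lift terms.

%==============================================================
\appendix
\section{Deferred proofs}\label{app}
%==============================================================

Three standard properties of $\phi(s)=s|s|$ are used. For real $s,s'$,
\begin{gather}
\tfrac12|s-s'|^2\le|\phi(s)-\phi(s')|\le(|s|+|s'|)\,|s-s'|,
\label{eq:phi1}\\
\bigl|\phi(s)-\phi(s')-2|s'|(s-s')\bigr|\le(s-s')^2 .\label{eq:phi2}
\end{gather}
The bounds \eqref{eq:phi1} hold because $|\phi(s)-\phi(s')|$ equals
$|s^2-s'^2|$ for equal signs and $s^2+s'^2$ for opposite signs. The bound
\eqref{eq:phi2} holds because $\phi'$ is $2$-Lipschitz. Taking
expectations in \eqref{eq:phi2} gives, for scalar $X$,
\begin{equation}\label{eq:jensen}
|\E\phi(X)-\phi(\E X)|\le\Var X .
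\end{equation}

\subsection*{Proof of Lemma~\ref{lem:plug} (plug-in laws)}
\begin{proof}
(a) Both terms of $d$ are increasing, so
$|d(s)-d(x)|=a|s-x|+b|\phi(s)-\phi(x)|$. The linear terms compare
strictly, and it suffices to show
$|\phi(\hat x)-\phi(x)|\le|\phi(\nu)-\phi(x)|$. By symmetry let $x\ge0$,
and put $c=|\nu-x|$. Integrating $\phi'(s)=2|s|$ gives
\[
|\phi(\hat x)-\phi(x)|\le\tfrac23xc+\tfrac19c^2,\qquad
|\phi(\nu)-\phi(x)|\ge\phi(x)-\phi(x-c).
\]
The second bound minus the first is $\frac43xc-\frac{10}9c^2\ge0$ for
$c\le x$, and $2(x-\frac23c)^2\ge0$ for $c>x$. For sharpness take
$(x,\nu,\hat x)=(2s,-s,(3+\epsilon)s)$ with $\epsilon>0$. The velocity
errors have ratio $(1+\epsilon)/3$, and the ratio of the force errors
tends to $(5+6\epsilon+\epsilon^2)/5>1$ as $s\to\infty$.

(b) As in \citep{sabouri}, the upper bound follows from
\[
\|\bm h(\hat{\bm x})-\bm h(\bm x)\|\le L\alpha\|\bm\nu-\bm x\|
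\le K\alpha\|\bm h(\bm\nu)-\bm h(\bm x)\|.
\]
For the converse use two time intervals with constant signals. On the
first, let $\hat{\bm x}=\bm x$, and let the secant slope between $\bm\nu$
and $\bm x$ be below $m+\epsilon$. On the second, let $\bm\nu=\bm x$, and
let the slope between $\hat{\bm x}$ and $\bm x$ exceed $L-\epsilon$.
Choose the durations to give equality in \eqref{eq:acc}. The ratio is
then at least $\alpha(L-\epsilon)/(m+\epsilon)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dual} (variance test)}
\begin{proof}
Integrating \eqref{eq:point} over an $\alpha$-accurate mission proves the
last assertion and (c)$\Rightarrow$(a). Steps 1 and 2 prove
(a)$\Rightarrow$(b), and Step 3 proves (b)$\Rightarrow$(c).

\textit{Step 1: missions with a common record.}
Assume (a). To each leg assign the point
\[
(p_1,p_2)=(\sigma^2-A|\bm e|^2,\;V-S|\bm g|^2).
\]
We claim that the convex hull of these points misses the open quadrant
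$Q=\{p_1<0<p_2\}$. Suppose not. Then finitely many legs
$(\bm\omega_k,\bm\nu_k,X_k)$ and positive weights $w_k$ with sum one
satisfy
\begin{equation}\label{eq:bad}
\langle\sigma^2\rangle<A\langle|\bm e|^2\rangle,\qquad
\langle V\rangle>S\langle|\bm g|^2\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the weighted average over $k$. The
inequalities are strict, so we may take all probabilities rational. Each
$X_k$ is then uniform on a list $\bm x_{k,1},\dots,\bm x_{k,N}$, with
repetitions allowed and a common $N$.

Divide $[0,1]$ into intervals of lengths $w_k$, and divide each of them
into $N$ equal pieces. On interval $k$ let the record be
$(\bm\omega_k,\bm\nu_k,\E X_k)$. For $j=1,\dots,N$, define $\bm x^{(j)}$
to be $\bm x_{k,l+j}$ on piece $l$ of interval $k$, with the second index
taken modulo $N$. For every $j$,
\begin{gather*}
\|\hat{\bm x}-\bm x^{(j)}\|^2=\langle\sigma^2\rangle,\qquad
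\|\bm\nu-\bm x^{(j)}\|^2=\langle\sigma^2\rangle+\langle|\bm e|^2\rangle,\\
\|\bm h(\bm\nu)-\bm h(\bm x^{(j)})\|^2
=\langle V\rangle+\langle|\bm g|^2\rangle .
\end{gather*}
By \eqref{eq:bad} these are $N$ missions, all $\alpha$-accurate. A
compensator returns the same $\bm f$ on all of them. At each time in
interval $k$, the average over $j$ of $|\bm f-\bm h(\bm x^{(j)})|^2$ is at
least $\Var\bm h(X_k)$. Hence
$\|\bm f-\bm h(\bm x^{(j)})\|^2\ge\langle V\rangle$ for some $j$. It
follows that
\[
R_*^2\ge\frac{\langle V\rangle}{\langle V\rangle+\langle|\bm g|^2\rangle}
>\frac{S}{1+S}=R^2,
\]
which contradicts (a).

\textit{Step 2: separation.}
There is therefore a non-zero pair $(\lambda,\lambda')$ such that every
leg satisfies
$\lambda'p_2-\lambda p_1\le\inf_Q(\lambda'p_2-\lambda p_1)$. The infimum
must be finite, so $\lambda,\lambda'\ge0$ and the infimum is zero. If
$\lambda'=0$, then $p_1\ge0$ for every leg, which fails for a constant
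$X\ne\bm\nu$. Scaling to $\lambda'=1$ gives (b).

\textit{Step 3: construction of $\bm F$.}
Assume (b), put $\eta=\lambda(1-R^2)/(1-\alpha^2)$, and fix
$(\bm\omega,\bm\nu,\hat{\bm x})$. Let
\[
\Psi(\bm f,\bm x)=|\bm f-\bm h(\bm x)|^2-R^2|\bm h(\bm\nu)-\bm h(\bm x)|^2
-\eta\bigl(|\hat{\bm x}-\bm x|^2-\alpha^2|\bm\nu-\bm x|^2\bigr),
\]
and define
\begin{equation}\label{eq:minmax}
\bm F=\operatorname*{arg\,min}_{\bm f\in\R^n}\;\max_{\bm x\in\Xc}
\Psi(\bm f,\bm x).
\end{equation}
The objective is $|\bm f|^2$ plus a maximum of affine functions, so the
minimiser exists and is unique. Its subdifferential at $\bm F$ is the
convex hull of the vectors $2(\bm F-\bm h(\bm x))$ over maximising
$\bm x$, and it contains zero. Thus $\bm F=\E\bm h(X)$ for some finitely
valued $X$ supported on maximisers. For the leg $(\bm\omega,\bm\nu,X)$,
\begin{align*}
\max_{\bm x}\Psi(\bm F,\bm x)&=\E\Psi(\bm F,X)\\
&=V-R^2(V+|\bm g|^2)
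-\eta\bigl[\sigma^2+|\hat{\bm x}-\bm\mu|^2-\alpha^2(\sigma^2+|\bm e|^2)\bigr]\\
&=(1-R^2)\bigl[V-S|\bm g|^2-\lambda(\sigma^2-A|\bm e|^2)\bigr]
-\eta|\hat{\bm x}-\bm\mu|^2\le0 .
\end{align*}
This is \eqref{eq:point}. The objective in \eqref{eq:minmax} is jointly
continuous in $\bm f$ and the data. Its unique minimiser lies in a fixed
compact set, the convex hull of the range of $\bm h$. Hence $\bm F$ is
continuous.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:core} (signed-square inequality)}
\begin{proof}
Write $\mu=\E X$, $\sigma^2=\Var X$ and $J=\E\phi(X)-\phi(\mu)$. Replacing
$X$ by $-X$ if necessary, assume $J\ge0$. No replacement is needed when
$X\ge0$. Then $J=\phi(\mu+\delta)-\phi(\mu)$ and $\mu+\delta\le1$. By
\eqref{eq:phi1} and \eqref{eq:jensen},
\begin{equation}\label{eq:J}
\tfrac12\delta^2\le J\le\sigma^2,\qquad\text{and}\qquad
J=\delta(\delta+2\mu)\ge\delta^2\quad\text{if }\mu\ge0 .
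\end{equation}
This proves the first inequality in both cases. For the second, put
\[
W=\sigma^2-\tfrac14\Var\phi(X),\qquad
\psi(s)=(s-\mu)^2-\tfrac14(\phi(s)-\phi(\mu))^2 .
\]
Then $W\ge\E\psi(X)$, and $\psi\ge0$ on $[-1,1]$ by \eqref{eq:phi1}.

\textit{Case $\mu\ge0$.}
By \eqref{eq:phi1},
\[
\psi(s)\ge\bigl[1-\tfrac14(1+\mu)^2\bigr](s-\mu)^2
\ge\tfrac34(1-\mu)(s-\mu)^2 .
\]
With \eqref{eq:J} this gives $W\ge\frac34(1-\mu)\delta(\delta+2\mu)$.
Since $1-\mu\ge\delta$, we have
$(1-\mu)(\delta+2\mu)\ge(1-\mu)\delta+2\mu\delta\ge\delta$. Hence
$W\ge\frac34\delta^2$. This case includes $X\ge0$.

\textit{Case $\mu<0$.}
Let $\rho(s)=\phi(s)-\phi(\mu)-2|\mu|(s-\mu)$, so that $\E\rho(X)=J$. For
$s\le0$ we have $\rho(s)=-(s-\mu)^2\le0$, so $\psi(s)\ge\frac34\rho(s)$.
For $0<s\le1$,
\[
0\le\phi(s)-\phi(\mu)=s^2+\mu^2\le s+|\mu|=s-\mu ,
\]
so $\psi(s)\ge\frac34(s-\mu)^2\ge\frac34\rho(s)$ by \eqref{eq:phi2}.
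Taking expectations, $W\ge\frac34J\ge\frac38\delta^2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:diag} (CER--HRR law)}
\begin{proof}
\textit{Step 1: two inequalities in one channel.}
For a scalar leg put $G=e^2-g^2/m^2$. We show that
\begin{equation}\label{eq:two}
G\le\kappa\,\frac{K-1}{K+1}\,\sigma^2,\qquad
\frac{V}{L^2}+\frac3{4\kappa}\,G\le\sigma^2 ,
\end{equation}
with $\kappa=2$ on every interval and with $\kappa=1$ on one-signed
intervals.

A one-signed interval is, after reflection, $[u_0,u_0+U]$ with $u_0\ge0$.
On it $d(u_0+s)-d(u_0)=ms+b\phi(s)$ for $s\in[0,U]$. On any other interval
$m=a$, and we let $U$ be the largest absolute value in the interval. In
both cases $L=m+2bU$. The inequalities \eqref{eq:two} are unchanged by
shifts and rescalings of velocity and force. Dividing velocities by $U$
and forces by $bU^2$, we may assume
\begin{equation}\label{eq:norm}
d(s)=ms+\phi(s),\qquad L=m+2,\qquad \frac{K-1}{K+1}=\frac1{1+m},
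\end{equation}
with $X,\nu\in[-1,1]$, and with $X\ge0$ in the one-signed case.

Let $z=\phi^{-1}(\E\phi(X))\in[-1,1]$, so that $\delta=|z-\mu|$. Put
$y=(\phi(z)-\phi(\nu))/m$, so that $g/m=e+y$. Since $\phi$ is increasing
and $2$-Lipschitz on $[-1,1]$, we have $2(z-\nu)y\ge my^2$. Using
$e=(z-\nu)-(z-\mu)$,
\begin{equation}\label{eq:G}
G=-2ey-y^2\le2(z-\mu)y-(1+m)y^2\le\frac{\delta^2}{1+m}.
\end{equation}
Lemma~\ref{lem:core} now gives the first inequality of \eqref{eq:two}.

Next, $d(s)/L=(1-\theta)s+\theta\phi(s)/2$ with
$\theta=2/(m+2)\ge1/(1+m)$. Convexity of the variance,
Lemma~\ref{lem:core} and \eqref{eq:G} give
\[
\sigma^2-\frac V{L^2}\ge\theta\bigl(\sigma^2-\tfrac14\Var\phi(X)\bigr)
\ge\frac3{4\kappa}\,\frac{\delta^2}{1+m}\ge\frac3{4\kappa}\,G ,
\]
which is the second inequality.

Both inequalities in \eqref{eq:two} remain true if the constant $m$ is
decreased and the constant $L$ is increased. They therefore hold in every
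channel with the constants $m,L,K,\kappa$ of the whole box.

\textit{Step 2: the bounds \eqref{eq:C} and part (a).}
The condition $\alpha^2<1/(1+\kappa)$ means $\kappa A<1$. Take
$\lambda=CL^2$ and $S=\lambda A/m^2=CK^2A$. In one channel,
\eqref{eq:test} becomes
\begin{equation}\label{eq:goal}
V/L^2+CAG\le C\sigma^2 .
\end{equation}
If $G\le0$, this follows from \eqref{eq:VL} and $C\ge1$. If $G>0$ and
$\kappa A\le\frac34$, then $C=1$ and it follows from \eqref{eq:two}. If
$\kappa A>\frac34$, then $CA=\frac3{4\kappa}+\frac{C-1}\kappa$. Adding
$(C-1)G/\kappa\le(C-1)\sigma^2$ to the second inequality of
\eqref{eq:two} again gives \eqref{eq:goal}.

Each term of \eqref{eq:test} is a sum over channels, so \eqref{eq:test}
holds on the box. Theorem~\ref{thm:dual} gives $S_*\le CK^2A$, and
Lemma~\ref{lem:cons}(a) gives $S_*\ge K^2A$. Finally, $C=1$ exactly when
$\alpha^2\le3/(3+4\kappa)$, and $S_*=K^2A$ is \eqref{eq:law}.

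\textit{Step 3: an extremal leg.}
Consider one channel on $[0,U]$ or $[-U,U]$, normalised as in
\eqref{eq:norm}, so that $m=a/(bU)$. Put $\xi=0$ if $\kappa=1$ and
$\xi=1/\sqrt2$ if $\kappa=2$. Let $X=1$ with probability $\epsilon^2$ and
$X=-\xi\epsilon$ otherwise. Let $\nu=d^{-1}(\E d(X))$, so that $g=0$. As
$m\to0$, $\nu$ tends to
$\phi^{-1}(\E\phi(X))=\epsilon\sqrt{1-(1-\epsilon^2)\xi^2}$. Letting first
$m\to0$ and then $\epsilon\to0$,
\begin{equation}\label{eq:lim}
\frac{\sigma^2}{\epsilon^2}\to1,\qquad
\frac{V}{L^2\epsilon^2}\to\frac14,\qquad
\frac{e^2}{\epsilon^2}\to\bigl(\xi+\sqrt{1-\xi^2}\bigr)^2=\kappa .
\end{equation}
Suppose $\kappa A<1$. By Step 2 and Theorem~\ref{thm:dual},
\eqref{eq:test} holds with $S=S_*$ and some $\lambda$. This leg gives
$V\le\lambda(\sigma^2-Ae^2)$, and Lemma~\ref{lem:cons}(a) gives
$\lambda/L^2\le S_*/(K^2A)$. By \eqref{eq:lim},
\[
\liminf_{m\to0}\frac{S_*}{K^2A}\ge\frac1{4(1-\kappa A)} .
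\]
Together with \eqref{eq:C}, this completes (b).

\textit{Step 4: part (c).}
Suppose $\kappa A\le1$. Sum the first inequality of \eqref{eq:two} over
the channels. Since $\kappa A(K-1)/(K+1)<1$, Lemma~\ref{lem:cons}(b) with
$m_0=m$ and Theorem~\ref{thm:dual} give $R_*<1$.

Suppose $\kappa A>1$. By \eqref{eq:lim}, for a small fixed $\epsilon$ and
all large $U$, the leg of Step 3 has $0<\sigma^2<Ae^2$. Use it in the
first channel, and let $X_i=\nu_i$ be constant in the others.
Lemma~\ref{lem:cons}(c) gives $R_*=1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cor} (vector threshold)}
\begin{proof}
Condition \eqref{eq:alphac} is equivalent to $\kappa_cA\le1$.

\textit{Step 1: a variational formula for $\kappa_c$.}
We show that
\begin{equation}\label{eq:kvar}
\kappa_c=\max_{\bm e\ne\bm0}\;\max_i\;
\frac{2\gamma_i|e_i|\,|\bm e|^2}{\sum_j\gamma_j|e_j|^3},
\end{equation}
and that the maximum is attained at a vector with positive entries. Fix
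$i$. By homogeneity take $e_i=1$, and put $y=(\sum_{j\ne i}e_j^2)^{1/2}$.
H\"older's inequality gives
\[
\sum_{j\ne i}\gamma_j|e_j|^3\ge
y^3\Bigl(\sum_{j\ne i}\gamma_j^{-2}\Bigr)^{-1/2},
\]
with equality when the $e_j$, $j\ne i$, are proportional to $1/\gamma_j$.
The right-hand side of \eqref{eq:kvar} is therefore
\[
\max_{y\ge0}\frac{2(1+y^2)}{1+y^3/\Lambda}.
\]
For $y>0$ the derivative has the sign of $2\Lambda-3y-y^3$. The maximum is
thus attained at the root of $y^3+3y=2\Lambda$, and it equals
$2+\frac23y^2$. By the identity $\sinh3s=3\sinh s+4\sinh^3s$, the root is
$y=2\sinh(\frac13\arsinh\Lambda)>0$. This proves \eqref{eq:kvar}.

\textit{Step 2: sufficiency.}
For any leg,
\[
\bm g=\bm\omega\times M\bm e+[\bm d(\bm\mu)-\bm d(\bm\nu)]
+[\E\bm d(X)-\bm d(\bm\mu)].
\]
Take the inner product with $M\bm e$, which removes the Coriolis term.
Apply \eqref{eq:phi1} to the first bracket and \eqref{eq:jensen} to the
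second:
\begin{equation}\label{eq:mono}
(M\bm e)^\top\bm g\ge\sum_iM_ia_ie_i^2+\tfrac12\sum_i\gamma_i|e_i|^3
-\sigma^2\max_i\gamma_i|e_i| .
\end{equation}
For constant $X$ this gives $|\bm g|\ge m_0|\bm e|$. Hence $m\ge m_0$, and
Assumption~\ref{ass} holds on every envelope.

If $|\bm e|^2>\kappa_c\sigma^2$, then by \eqref{eq:kvar} the last two
terms of \eqref{eq:mono} have a non-negative sum, so again
$|\bm g|\ge m_0|\bm e|$. Consequently every leg satisfies
\begin{equation}\label{eq:Gc}
|\bm e|^2-|\bm g|^2/m_0^2\le\kappa_c\sigma^2 .
\end{equation}
For $\kappa_cA<1$, Lemma~\ref{lem:cons}(a),(b) and Theorem~\ref{thm:dual}
give \eqref{eq:corbound}.

For $\kappa_cA=1$, let $D$ be the diameter of $\Xc$ and put
$\epsilon=\min_ia_i/(b_iD)$. Then
$\frac12M_ia_ie_i^2\ge\frac\epsilon2\gamma_i|e_i|^3$. Applying this to half
of the first sum in \eqref{eq:mono} gives \eqref{eq:Gc} with $m_0/2$ and
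$\kappa_c/(1+\epsilon)$ in place of $m_0$ and $\kappa_c$. So $R_*<1$ in
this case too.

\textit{Step 3: forces that a turn can cancel.}
Let $\bm p,\bm v\in\R^3$ with $p_1\ne0$ and $\bm p^\top\bm v=0$. A direct
computation shows that
\begin{equation}\label{eq:turn}
\bm\omega=[0,\;v_3/p_1,\;-v_2/p_1]^\top
\quad\text{satisfies}\quad\bm\omega\times\bm p=-\bm v .
\end{equation}
Take the two velocities $\pm\bm e/2$ with $e_1\ne0$. By \eqref{eq:turn},
some $\bm\omega$ cancels the component of
$\bm d(\bm e/2)-\bm d(-\bm e/2)$ orthogonal to $M\bm e$. The secant slope
is then
\[
\frac{\sum_iM_ia_ie_i^2+\frac12\sum_i\gamma_i|e_i|^3}{|M\bm e|\,|\bm e|}.
\]
Its infimum over such $\bm e$ is $m_0$. With Step 2, this shows that $m_0$
is the infimum of $m$ over all envelopes.

\textit{Step 4: necessity.}
Suppose $\kappa_cA>1$. By Step 1 there are an index $i$ and a vector
$\bm e$ with positive entries such that
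$\frac12\sum_j\gamma_je_j^3<A\gamma_ie_i|\bm e|^2$. Both sides are cubic
in $\bm e$. After multiplying $\bm e$ by a large constant,
\[
s_0^2:=\frac{\sum_jM_ja_je_j^2+\frac12\sum_j\gamma_je_j^3}{\gamma_ie_i}
<A|\bm e|^2 .
\]
Choose $s_1>0$ with $s_0^2<s_1^2<A|\bm e|^2$. Let $Z=-N$ with probability
$1/(1+N^2)$ and $Z=1/N$ otherwise, so that $\E Z=0$ and $\Var Z=1$. With
$\bm u_i$ the $i$th coordinate vector, put
\[
\bm\nu=-\bm e/2,\qquad X_s=\bm e/2+sZ\bm u_i,\qquad
P(s)=(M\bm e)^\top\bigl[\E\bm d(X_s)-\bm d(\bm\nu)\bigr].
\]
Then $\E X_s-\bm\nu=\bm e$, $\Var X_s=s^2$, and
$P(0)=\gamma_ie_is_0^2>0$. As $N\to\infty$,
\[
\E\phi(e_i/2+s_1Z)\to\phi(e_i/2)-s_1^2,
\qquad\text{so}\qquad
P(s_1)\to\gamma_ie_i(s_0^2-s_1^2)<0 .
\]
Fix $N$ with $P(s_1)<0$. By continuity, $P(s)=0$ for some $s\in(0,s_1)$.
Choose $\bm\omega$ by \eqref{eq:turn} with $\bm p=M\bm e$ and
$\bm v=\E\bm d(X_s)-\bm d(\bm\nu)$. The leg $(\bm\omega,\bm\nu,X_s)$ has
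$\bm g=\bm0$ and $0<\sigma^2<A|\bm e|^2$. By Lemma~\ref{lem:cons}(c),
$R_*(\alpha)=1$ on every envelope that contains it.
\end{proof}

\begin{thebibliography}{99}

\bibitem{fossen}
T.~I. Fossen, \emph{Handbook of Marine Craft Hydrodynamics and Motion
Control}, Wiley, 2011.

\bibitem{prestero}
T.~Prestero, Verification of a six-degree of freedom simulation model for
the REMUS autonomous underwater vehicle, Master's thesis, Massachusetts
Institute of Technology, 2001.

\bibitem{kim}
E.~Kim, S.~Fan, N.~Bose, Estimating water current velocities by using a
model-based high-gain observer for an autonomous underwater vehicle,
\emph{IEEE Access} 6 (2018) 70259--70271.

\bibitem{sabouri}
M.~Sabouri, Observer-assisted relative-velocity compensation with
LPV-$\mathcal H_\infty$ robust correction for 3D trajectory tracking of
underactuated non-minimum-phase AUVs under ocean currents,
arXiv:2607.23653, 2026.

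\bibitem{devasia}
S.~Devasia, Should model-based inverse inputs be used as feedforward under
plant uncertainty?, \emph{IEEE Transactions on Automatic Control} 47
(2002) 1865--1871.

\bibitem{faanes}
A.~Faanes, S.~Skogestad, Feedforward control under the presence of
uncertainty, \emph{European Journal of Control} 10 (2004) 30--46.

\bibitem{melkman}
A.~A. Melkman, C.~A. Micchelli, Optimal estimation of linear operators in
Hilbert spaces from inaccurate data, \emph{SIAM Journal on Numerical
Analysis} 16 (1979) 87--105.

\bibitem{foucart}
S.~Foucart, Optimal algorithms for nonlinear estimation with convex
models, arXiv:2512.20826, 2025.

\bibitem{bauer}
F.~L. Bauer, A.~S. Householder, Some inequalities involving the euclidean
condition of a matrix, \emph{Numerische Mathematik} 2 (1960) 308--311.

\bibitem{liao}
J.~G. Liao, A.~Berg, Sharpening Jensen's inequality, arXiv:1707.08644,
2017.

\bibitem{pinelis}
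I.~Pinelis, Exact upper and lower bounds on the difference between the
arithmetic and geometric means, arXiv:1503.00345, 2015.

\bibitem{megretski}
A.~Megretski, S.~Treil, Power distribution inequalities in optimization
and robustness of uncertain systems, \emph{Journal of Mathematical
Systems, Estimation, and Control} 3 (1993) 301--319.

\bibitem{kirszbraun}
M.~D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche
Transformationen, \emph{Fundamenta Mathematicae} 22 (1934) 77--108.

\end{thebibliography}
\end{document}
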